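# Semi-Infinite Optimization. A Rigidity Theorem for the Existence of Solutions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We construct a piecewise polynomial left-hand side in four variables for which every continuous right-hand side outside a four-dimensional subspace leaves continuum many rays of bounded objectives without a solution. This cannot happen in fewer variables if the constraint vectors lie in an open half-space and on distinct rays: an arbitrarily small change of the right-hand side then makes all bounded objectives solvable at once. If rays may repeat, such a change is always possible in two variables, but not in three.

## 0. Introduction

Let $T$ be a compact Hausdorff space, $B\in C(T)^n$ and $b\in C(T)$. Put
$$\Omega(b)=\{x\in R^n:\langle B(t),x\rangle\ge b(t)\ \text{for all } t\in T\},\qquad W=B(T).$$
For $p\in R^n$ consider the problem
$$v(p)=\inf\{\langle p,x\rangle:x\in\Omega(b)\}.$$
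The Slater condition means that some $x$ satisfies all the constraints strictly.

Christov and Todorov [1, Theorems 1.2, 4.1] showed that a feasible problem is solvable if $p\in\operatorname{rint}\operatorname{cone}W$, and only if $p\in\overline{\operatorname{cone}}\,W$. They then used perturbations of the data to obtain an open dense set of uniquely solvable problems among the solvable ones. We ask whether a perturbation of $b$, as used in their Theorem 5.4, can close the gap between the two existence conditions.

Call $b$ **attaining** for $B$ if the Slater condition holds and the problem has a solution for every $p\in\operatorname{cone}W$. Under the Slater condition these are exactly the objectives with finite value. We use two hypotheses:

**(P)** $0\notin\operatorname{co}W$.

**(D)** The vectors $B(t)$, $t\in T$, lie on pairwise distinct rays.

Under (P), every $b$ satisfies the Slater condition and $\operatorname{cone}W$ is closed. Thus $b$ is attaining precisely when the necessary condition of [1] is sufficient. The functions $b=\langle B,x\rangle$ are then trivially attaining, since $x$ solves all the problems. Our results are the following.

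* For every $n\ge4$ there is a $B$ with (P) and (D) for which **only these trivial right-hand sides are attaining** (Theorem 4.3 and the remark after it). In the example with $n=4$, every other $b$ has the property that the restriction $\|x\|\le R$ costs at least $c/R$ for some normalized objective, where $c=c(b)>0$. This order is sharp (Proposition 4.4).
* For $n\le3$, under (P) and (D), the attaining right-hand sides are dense (Corollary 1.3, Theorem 2.1). Under (P) alone this holds for $n\le2$ and can fail for $n=3$ (Theorem 2.2).
* A uniformly small perturbation of both $B$ and $b$ removes the obstruction (Proposition 1.4). In the main example with non-trivial $C^1$ right-hand side, a $C^1$-small one does not (Theorem 5.2).
* For $T=[0,1]$ and $n\ge4$, the left-hand sides with a nowhere dense set of attaining $b$ are dense among those satisfying (P) (Theorem 5.1).

The genericity and stability theorems in [2] and in the later work [3, 4, 5] treat one objective at a time and allow it to move. They therefore do not address this question. Individual convex functions without subgradients at boundary points go back at least to [6, p. 218], and further constructions are in [7]. With $B$ fixed, $v$ is a concave envelope of $b$. Kruskal [8] showed that such envelopes may be discontinuous on a three-dimensional body. Holevo and Shirokov [9] study supporting functionals for one particular envelope. Those works concern chosen functions, whereas Theorem 4.3 determines all attaining right-hand sides of a system. I know of no earlier result of this kind.

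Three ingredients are classical: the tangency equations at active indices [10], the category argument used for monotonicity theorems [11], and compacta of Lelek's type [12].

## 1. Countably many objectives

We use the standard duality theorem [10, 13].

**1.1. Theorem.** *Assume the Slater condition. Then $v(p)$ is finite if and only if $p\in\operatorname{cone}W$. In that case*
$$v(p)=\max\Big\{\sum\lambda_tb(t):\ \sum\lambda_tB(t)=p,\ \lambda\ge0\text{ finitely supported}\Big\}.$$
*Hence $x\in\Omega(b)$ is a solution if and only if $p\in\operatorname{cone}\{B(t):\langle B(t),x\rangle=b(t)\}$.*

No countable family of objectives can produce the obstruction we are looking for.

**1.2. Proposition.** *Assume the Slater condition. Let $p_1,p_2,\ldots\in\operatorname{cone}W$ and $\varepsilon>0$. There is $b'\in C(T)$ with $b-\varepsilon\le b'\le b$ for which every $p_k$ has a solution.*

Proof. Start with $b_0=b$ and $F_0=\emptyset$. At step $k$, let $v$ be the value of the problem $(B,b_{k-1},p_k)$ and let $\lambda$ be a dual solution. Put $F_k=F_{k-1}\cup\operatorname{supp}\lambda$.

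The finite program with the constraints indexed by $F_k$ also has value $v$. Its solution set is a non-empty polyhedron $Z$. By Hoffman's error bound [14], the distance to $Z$ tends to zero along any minimizing sequence in $\Omega(b_{k-1})$. So some $x_k\in Z$ satisfies $\langle B,x_k\rangle\ge b_{k-1}-2^{-k}\varepsilon$ on $T$. Put
$$b_k=\min\{b_{k-1},\langle B,x_k\rangle\}.$$
Then $b_k=b_{k-1}$ on $F_k$, and $x_k$ is active on $\operatorname{supp}\lambda$.

The functions $b_k$ decrease uniformly to some $b'\ge b-\varepsilon$, and $b'=b_k$ on $F_k$. By Theorem 1.1, $x_k$ solves $(B,b',p_k)$. ∎

**1.3. Corollary.** *If $\dim\operatorname{span}W\le2$, then the attaining right-hand sides are dense among those satisfying the Slater condition.*

Proof. The relative boundary of $\operatorname{cone}W$ lies in at most two rays. Apply Proposition 1.2 to generators of those rays that belong to the cone. Objectives in the relative interior are solvable by [1, Theorem 1.2]. ∎

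**1.4. Proposition.** *Every pair $(B,b)$ satisfying the Slater condition is a uniform limit of pairs $(B',b')$ with $b'$ attaining for $B'$.*

Proof. Take a finite open cover of $T$, with no redundant member, such that $(B,b)$ oscillates by less than $\varepsilon$ on each member. Let $\{f_j\}$ be a subordinate partition of unity, and let $t_j$ belong to the $j$-th member only. Put $(B',b')=\sum f_j\cdot(B(t_j),b(t_j))$. This system keeps the Slater point and is equivalent to its finitely many constraints at the $t_j$. Its feasible set is therefore a polyhedron. ∎

## 2. Problems in three variables

Assume (P) and (D). After a linear change of variables the first coordinate of $B$ is positive, and we may divide each constraint by it. Then $T$ becomes a compact subset of $R^{n-1}$ and $B(t)=(1,t)$.

A vector $x$ is now an affine function $a$, and it is feasible if $a\ge b$ on $T$. Up to scaling, the non-zero objectives in $\operatorname{cone}W$ are the evaluations $a\mapsto a(q)$, $q\in C=\operatorname{co}T$. We write $v(q)$ for the value. By Theorem 1.1, $v$ is the least concave majorant of $b$ on $C$, and a feasible $a$ is optimal for $q$ exactly when $q\in\operatorname{co}\{t:a(t)=b(t)\}$.

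**2.1. Theorem.** *If $n=3$ and (P), (D) hold, then the attaining right-hand sides are dense in $C(T)$.*

Proof. By Corollary 1.3 we may assume $\operatorname{int}C\ne\emptyset$. Only the points $q\in\partial C$ need attention. Fix $b$ and $\varepsilon>0$.

a) The set $\operatorname{ext}C\subset T$ is compact, because $C$ is planar, and $v=b$ on it. So there are finitely many affine functions $a_i\ge b-\varepsilon$ on $T$ such that $\Phi=\min a_i<b$ on $\operatorname{ext}C$. Put $b_1=\min\{b,\Phi\}$.

Call an edge of $C$ *bent* if $\Phi$ is not affine on it. Some line $\{a_i=a_j\}$ crosses such an edge transversally at a relatively interior point. This line meets $\operatorname{int}C$, so it meets $\partial C$ only twice. Hence there are finitely many bent edges.

b) Let $E=[w,w']$ be a bent edge. Let $\ell$ be affine, with $\ell\ge0$ on $C$ and $C\cap\{\ell=0\}=E$. Let $\psi$ be the least concave majorant on $E$ of $b_1|_{T\cap E}$. It is continuous, its contact set $\{\psi=b_1\}$ contains $w$ and $w'$, and it is affine on the gaps of that set.

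Choose nodes $w=t_0,t_1,\dots,t_m=w'$, in this order, in the contact set so that the piecewise linear interpolant of $\psi$ exceeds $\psi-\varepsilon$. Let $\alpha_j$ be an affine function on $R^2$ equal to $\psi$ at $t_{j-1}$ and $t_j$. By concavity, $\alpha_j\ge b_1$ at all nodes and $\alpha_j>b_1-\varepsilon$ on $T\cap E$. Compactness gives, for large $M$,
$$\alpha_j+M\ell\ge b_1-\varepsilon\quad\text{on }T.\tag{1}$$
We claim that for large $M$ also
$$\alpha_j+M\ell\ge\Phi\quad\text{on }\partial C\setminus\operatorname{rint}E.\tag{2}$$

The convex function $\alpha_j-\Phi$ is non-negative at $w,w'$ and non-positive at $t_{j-1},t_j$. It is therefore non-negative on $\{\ell=0\}\setminus\operatorname{rint}E$. Take a convex polygon $\Pi$ with $C\subset\Pi\subset\{\ell\ge0\}$ and a point $o\in\operatorname{int}C$. Remove from $\Pi$ the set $\operatorname{rint}E$ and the interior of the triangle $ww'o$. The remainder contains $\partial C\setminus\operatorname{rint}E$ and is a finite union of polytopes on which $\Phi$ is affine. The inequality in (2) holds at their vertices with $\ell=0$, and for large $M$ at all other vertices. This proves (2).

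c) Let $b_2$ be the minimum of $b_1$ and all the functions $\alpha_j+M\ell$, over all bent edges. By (1), $b-2\varepsilon\le b_2\le b$. By (2) and the inequalities at the nodes, $b_2=b_1$ at all nodes and all extreme points.

Thus $\alpha_j+M\ell$ is optimal for $b_2$ at every $q\in[t_{j-1},t_j]$. Any other boundary point is extreme or lies on an edge where $\Phi$ equals a single $a_i$. There the corresponding $a_i$ is optimal. ∎

Hypothesis (D) cannot be dropped. Identify $s\in\{0,1\}^{\mathbb N}$ with the number $\sum 2s_k3^{-k}$, and put
$$\varphi(s)=\max\Big\{0,\ 1-\sum_k s_k/k\Big\},\qquad T=\{(s,z):0\le z\le\varphi(s)\},\qquad B(s,z)=(1,s,s^2).$$
The function $\varphi$ is upper semicontinuous, so $T$ is compact. Clearly (P) holds.

**2.2. Theorem.** *For this $B$, no $b\in C(T)$ with $\max_T|b(s,z)-z|<1/2$ is attaining.*

Proof. Put $G_s(z)=\max_{0\le z'\le z}b(s,z')$ and $\beta(s)=G_s(\varphi(s))$. Then $G_s(0)<1/2<\beta(0)$. By Theorem 1.1 the objective $(1,s,s^2)$ has value $\beta(s)$. A solution is a quadratic polynomial that majorizes $\beta$ and touches it at $s$. Its existence implies, for some $M$,
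$$\beta(r)-\beta(s)\le M|r-s|\quad\text{for all }r.\tag{3}$$

Let $\omega$ be a modulus of continuity of $b$. If $r$ arises from $s$ by changing zeros into ones, then $\varphi(r)\le\varphi(s)$ and
$$|\beta(r)-G_s(\varphi(r))|\le\omega(|r-s|).\tag{4}$$

Start with $s^0=0$. Suppose that $s^j$ has finitely many ones and that $d_j=(\beta(s^j)-1/2)/3>0$. Choose $z\in(0,\varphi(s^j))$ with $G_{s^j}(z)=\beta(s^j)-2d_j$. For any $N$ beyond the last one of $s^j$, we can insert finitely many ones after position $N$ so as to bring $\varphi$ within $1/N$ of $z$. By (4), a large $N=N_j$ gives $s^{j+1}$ with
$$1/2<\beta(s^{j+1})<\beta(s^j)-d_j,\qquad 3^{-N_j}\le d_j/(j+1).$$

The limit $s$ satisfies $|s-s^j|\le3^{-N_j}$. By (4), $\beta(s)\le\lim\beta(s^j)$. Hence $\beta(s^j)-\beta(s)\ge d_j\ge(j+1)|s^j-s|$ for all $j$, and (3) fails at $s$. ∎

## 3. Strips

Let $n\ge4$, and number the coordinates $x_0,\dots,x_{n-1}$.

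**3.1. Definition.** *A strip of $B$ consists of an open interval $I\subset(0,1)$ and continuous maps $P,Q:I\to T$ with the following properties.*

1. *$B(P(s))=(1,s,s^2,\varphi(s),0,\dots,0)$ and $B(Q(s))=(1,s,s^2,\psi(s),0,\dots,0)$, where $\varphi<\psi$.*
2. *For each $s\in I$, some function $\langle B,u\rangle$ is non-negative on $T$ and vanishes exactly at $P(s)$ and $Q(s)$.*

*The slope of $b$ across the strip is*
$$D(s)=\frac{b(Q(s))-b(P(s))}{\psi(s)-\varphi(s)}.$$

Write $\sigma_x=\langle B,x\rangle-b$. We call $x\in\Omega(b)$ *$\delta$-tight at $s$* if $\sigma_x\le\delta$ at both $P(s)$ and $Q(s)$.

Let $p=\lambda B(P(s))+\mu B(Q(s))$ with $\lambda,\mu>0$. By property 2, this is the only non-negative representation of $p$. Theorem 1.1 gives
$$\langle p,x\rangle-v(p)=\lambda\sigma_x(P(s))+\mu\sigma_x(Q(s)).\tag{5}$$
In particular, $p$ has a solution if and only if some point is $0$-tight at $s$. Note also that
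$$x_3-D(s)=\frac{\sigma_x(Q(s))-\sigma_x(P(s))}{\psi(s)-\varphi(s)}.\tag{6}$$

Call a compact interval $J\subset I$ *short* if $\eta=\min_J\psi-\max_J\varphi>0$.

**3.2. Lemma.** *Let $s<r$ belong to a short interval. Let $x$ and $x'$ be $\delta$-tight at $s$ and $r$ respectively, with norms at most $R$. Put*
$$m=2Rs-x_1-2sx_2,\qquad m'=2Rr-x_1'-2rx_2'.$$
*Then $|m'-m|\le8R$ and*
$$\eta\,|D(r)-D(s)|\le(r-s)(m'-m)+4\delta.$$

Proof. The first bound is immediate. For the second, put $d=x-x'$, so that $\langle B,d\rangle=\sigma_x-\sigma_{x'}$. This function is at most $\delta$ at $P(s),Q(s)$ and at least $-\delta$ at $P(r),Q(r)$. Taking convex combinations, we get for all $z,z'\in[\max_J\varphi,\min_J\psi]$
$$d_0+d_1s+d_2s^2+d_3z\le\delta,\qquad d_0+d_1r+d_2r^2+d_3z'\ge-\delta.$$
Subtract, and take for $z,z'$ the two ends of the interval in the suitable order. This gives
$$\eta|d_3|\le(r-s)\big(d_1+(r+s)d_2\big)+2\delta.$$
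Moreover,
$$d_1+(r+s)d_2=(x_1+2sx_2)-(x_1'+2rx_2')+(r-s)(x_2+x_2')\le m'-m.$$
Finally, (6) gives $\eta|D(r)-D(s)|\le\eta|d_3|+2\delta$. ∎

**3.3. Proposition.** *Suppose that $D$ is not constant. Let $N$ be the set of $s\in I$ at which no point is $0$-tight.*

a) *$N$ has the cardinality of the continuum.*

b) *If $\varphi,\psi,b\circ P,b\circ Q$ are locally Lipschitz, then $N$ has positive measure.*

c) *There is $c>0$ such that, for every $R\ge1$, some $s\in I$ has no $(c/R)$-tight point of norm at most $R$.*

Proof. a) Let $S_R$ be the set of $s$ having a $0$-tight point of norm at most $R$. It is closed in $I$. So $N=I\setminus\bigcup_{R\in\mathbb N}S_R$ is a $G_\delta$ set, and it suffices to show that $N$ is uncountable.

Suppose that $N$ is countable. Let $F$ be the set of points in no neighbourhood of which $D$ is constant. This set is non-empty and closed in $I$. It has no isolated points, because $D$ is continuous. By Baire's theorem, some non-empty relatively open part of $F$ lies in one $S_R$. Hence there is a short interval $J$, whose interior meets $F$, with $F\cap J\subset S_R$.

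For each $s\in F\cap J$ choose a $0$-tight point of norm at most $R$, and form $m(s)$ as in Lemma 3.2. The lemma with $\delta=0$ shows that $m$ is non-decreasing.

Let $s<r$ lie in $F\cap J$. Divide $[s,r]$ into closed intervals of length at most $h$. In each interval that meets $F$, select the first and last points of $F$. Two consecutive selected points are either at distance at most $h$ or bound a gap of $F$. In the second case $D$ takes the same value at both. Summing the inequalities of the lemma, we obtain
$$\eta|D(r)-D(s)|\le h\,(m(r)-m(s))\le8Rh.$$
Letting $h\to0$ shows that $D$ is constant on $F\cap J$, and hence on its convex hull. Since $F\cap J$ is infinite, the interior of this hull meets $F$. This contradicts the definition of $F$.

b) On a set of positive measure the four functions are differentiable and $D'\ne0$. Suppose that $x$ is $0$-tight at such a point $s$. Then the non-negative functions $\sigma_x\circ P$ and $\sigma_x\circ Q$ vanish at $s$ together with their derivatives. By (6), $D'(s)=0$, a contradiction.

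c) Every compact subinterval of $I$ splits into finitely many short ones. So there is a short interval $[\alpha,\beta]$ with $\Delta=\eta|D(\beta)-D(\alpha)|>0$. Divide it into $k=\lceil16R/\Delta\rceil$ equal parts. Suppose that each of the $k+1$ division points has a $\delta$-tight point of norm at most $R$. The inequalities of Lemma 3.2 telescope to
$$\Delta\le 8R/k+4k\delta\le\Delta/2+4k\delta.$$
Hence
$$\delta\ge\frac{\Delta}{8k}\ge\frac{\Delta^2}{8(16+\Delta)R}.$$
Any positive $c<\Delta^2/(8(16+\Delta))$ has the required property. ∎

## 4. A rigid system in four variables

We now arrange three strips so that constant slopes across all of them force $b$ to be affine. For $0\le s\le1$ put
$$\gamma_1(s)=(s,s^2,s^4),\qquad\gamma_2(s)=(s^4,s,s^2),\qquad\gamma_3(s)=(s^2,s^4,s).$$
These arcs meet only at their ends $(0,0,0)$ and $(1,1,1)$. Let $\Gamma$ be their union, and take
$$T=\Gamma,\qquad B_0(t)=(1,t).$$
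Both (P) and (D) hold. With indices modulo 3, define
$$E_i(s)=[\gamma_i(s),\gamma_{i-1}(\sqrt s)],\qquad \ell_{i,s}(q)=q_{i+1}-2sq_i+s^2.$$
On $E_i(s)$ we have $q_i=s$ and $q_{i+1}=s^2$, while $q_{i-1}$ runs from $s^4$ to $\sqrt s$.

**4.1. Lemma.** *The convex hull of $\Gamma$ is*
$$C=\{q:\ q_2\ge q_1^2,\ q_3\ge q_2^2,\ q_1\ge q_3^2\}.$$
*Its boundary is the union of the segments $E_i(s)$. The function $\ell_{i,s}$ is non-negative on $C$, and its zero set in $C$ is $E_i(s)$. This segment meets $\Gamma$ only at its ends.*

Proof. The set $C$ is closed and convex and contains $\Gamma$. It lies in $[0,1]^3$, since $q_i\ge q_i^8$ on it. A point of $C$ with $q_i=s$ and $q_{i+1}=s^2$ satisfies $s^4\le q_{i-1}\le\sqrt s$. This gives the description of $\partial C$, and hence $C=\operatorname{co}\Gamma$.

The statement on $\ell_{i,s}$ follows from $\ell_{i,s}(q)=(q_{i+1}-q_i^2)+(q_i-s)^2$. Each of $\gamma_i,\gamma_{i-1}$ has exactly one point with $q_i=s$. On $\gamma_{i+1}$ we have $q_{i+1}>q_i^2$ except at the ends. ∎

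Up to a cyclic permutation of coordinates, $P(s)=\gamma_i(s)$ and $Q(s)=\gamma_{i-1}(\sqrt s)$ therefore form a strip over $(0,1)$. Denote the slope of $b$ across it by $D_i$.

**4.2. Lemma.** *If $D_1,D_2,D_3$ are constant, then $b$ is the restriction of an affine function.*

Proof. The function $\tilde b(q)=b(q)-\sum_iD_iq_{i-1}$ takes equal values at the two ends of every $E_i(s)$. Thus $\tilde b(\gamma_i(r))=\tilde b(\gamma_{i+1}(r^2))$. For $r<1$, iteration gives
$$\tilde b(\gamma_i(r))=\tilde b\big(\gamma_{i+k}(r^{2^k})\big)\longrightarrow\tilde b(0,0,0).$$
By continuity $\tilde b$ is constant. ∎

We can now state the main result.

**4.3. Theorem.** *A function $b\in C(\Gamma)$ is attaining for $B_0$ if and only if $b=\langle B_0,x\rangle$ for some $x\in R^4$. For every other $b$ the following hold.*

a) *There are continuum many non-degenerate segments $E_i(s)$ such that no objective $(1,q)$ with $q\in\operatorname{rint}E_i(s)$ has a solution.*

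b) *If $b$ is Lipschitz, the points $q$ without a solution form a set of positive area in $\partial C$.*

c) *There is $c>0$ such that for every $R\ge1$ some $q\in C$ satisfies*
$$\langle(1,q),x\rangle\ge v(q)+c/R\qquad\text{for all }x\in\Omega(b)\text{ with }\|x\|\le R.$$

Proof. If $b=\langle B_0,x\rangle$, then $x$ is active everywhere and solves all the problems. Otherwise, by Lemma 4.2, some $D_i$ is not constant. Apply Proposition 3.3 to the corresponding strip and use (5). In c), take for $q$ the midpoint of $E_i(s)$ and halve the constant. ∎

**Remark.** For $n>4$, add $n-4$ isolated indices carrying the constraints $x_j\ge b_j$, $j=4,\dots,n-1$. Hypotheses (P) and (D) persist, and the problem splits into independent parts. So the attaining right-hand sides again form exactly the $n$-dimensional space $\{\langle B,x\rangle:x\in R^n\}$.

The order $1/R$ in c) cannot be improved.

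**4.4. Proposition.** *Let $b$ be Lipschitz on $\Gamma$ and vanish near $(0,0,0)$ and $(1,1,1)$. There is $c'$ such that, for all large $R$ and all $q\in C$, some $x\in\Omega(b)$ with $\|x\|\le R$ satisfies $\langle(1,q),x\rangle\le v(q)+c'/R$.*

Proof. Below, $M$ denotes constants depending only on $b$. Let $h_{i,s}$ be the affine function of $q_{i-1}$ that equals $b$ at the ends of $E_i(s)$, with $h_{i,0}=h_{i,1}=0$. It vanishes for $s$ near $0$ or $1$, so these functions are uniformly Lipschitz. We claim that
$$b\le h_{i,s}+M\sqrt{\ell_{i,s}}\quad\text{on }\Gamma.\tag{7}$$

For $s$ near $0$ or $1$ this holds because $\ell_{i,s}$ is bounded away from zero on the support of $b$. Now let $s$ range over a compact subset of $(0,1)$. On $\gamma_{i+1}$ the function $\ell_{i,s}$ is bounded away from zero. On each of the other two arcs it equals $(q_i-s)^2$, and the distance from $q$ to the corresponding end of $E_i(s)$ is at most $M|q_i-s|$. Since $b-h_{i,s}$ is Lipschitz and vanishes at those ends, (7) follows.

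The right side of (7) is concave, so it majorizes $v$ on $C$. It equals $v$ on $E_i(s)$. Hence
$$v(q')-v(w)\le M\|q'-w\|^{1/2}\qquad(q'\in C,\ w\in\partial C).$$
For distinct $q,q'\in C$, write $q=(1-\theta)q'+\theta w$ with $w\in\partial C$ and $0<\theta\le1$. By concavity, for every $\rho\ge1$,
$$v(q')-v(q)\le\theta\,(v(q')-v(w))\le M\|q'-q\|^{1/2}\le\frac{M^2}{4\rho}+\rho\|q'-q\|.$$

By separation, there is an affine function $a$ with $a\ge v$ on $C$ and $a\le v(q)+M^2/(4\rho)+\rho\|\cdot-q\|$ on $R^3$. It is feasible, its coefficients are $O(\rho)$, and $a(q)\le v(q)+M^2/(4\rho)$. Take $\rho$ to be a small fixed multiple of $R$. ∎

## 5. Perturbations of the left-hand side

Strips occur arbitrarily close to any left-hand side on an interval that satisfies (P).

**5.1. Theorem.** *Let $T=[0,1]$ and $n\ge4$. Every $B$ satisfying (P) is a uniform limit of left-hand sides whose attaining right-hand sides lie in a closed subspace of $C(T)$ of infinite codimension.*

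Proof. After a linear change of variables, $B=g\cdot(1,w)$ with $g>0$, $w_2\ge0$, and $w(t_0)=0$ for some $t_0$. Fix $\varepsilon>0$ and an interval containing $t_0$ on which $\|w\|<\varepsilon$. For small $\kappa>0$, the two arcs
$$(r,\ r^2-\kappa,\ 0,\ 0,\dots,0),\qquad(r,\ r^2-\kappa,\ \kappa,\ 0,\dots,0),\qquad|r|\le\sqrt\kappa,$$
lie in the $\varepsilon$-ball and have their ends in $\{w_2=0\}$. On the chosen interval, replace $w$ by a path in that ball with the same ends. Let it run injectively once through each arc and otherwise stay in $\{w_2\ge0\}$.

For small $s>0$, the function $w_2+\kappa-2sw_1+s^2$ is positive on the part of the new curve where $w_2\ge0$, and equals $(r-s)^2$ on the arcs. After dividing by $g$ and translating $w_2$ by $\kappa$, we obtain a strip $P,Q$ with $\varphi=0$ and $\psi=\kappa$. By Proposition 3.3 and (5), $(b/g)\circ Q-(b/g)\circ P$ is constant for every attaining $b$. This condition defines a closed subspace of infinite codimension. ∎

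Finally, Proposition 1.4 has no $C^1$ analogue. Let $C^1(\Gamma)$ be the space of $f\in C(\Gamma)$ with all $f\circ\gamma_i\in C^1[0,1]$, with its natural norm.

**5.2. Theorem.** *Let $b_0\in C^1(\Gamma)$ not be affine. Then $(B_0,b_0)$ has a neighbourhood in $C^1(\Gamma)^5$ containing no pair $(B,b)$ with $b$ attaining for $B$.*

Proof. By Lemma 4.2 and symmetry, assume $D_1'(s)\neq0$ for some $s\in(0,1)$. Let $P,Q$ be the first strip.

a) Let $A$ be the $4\times5$ matrix whose rows are the value and derivative of $(B,b)\circ P$ at $r_1$, and those of $(B,b)\circ Q$ at $r_2$. We have
$$(B_0,b_0)(Q(r))-(B_0,b_0)(P(r))=(\sqrt r-r^4)\,(0,0,0,1,D_1(r)).$$
So $A$ has rank 4 for $(B_0,b_0)$ and $r_1=r_2=s$. The rank stays 4 when $(B,b)$ is $C^1$-close to $(B_0,b_0)$ and $P(r_1)\in U$, $Q(r_2)\in V$, where $U,V$ are small open arcs around $P(s),Q(s)$. Shrink these arcs so that $k(q)=q_3-(s^4+\sqrt s)/2$ is negative on $\overline U$ and positive on $\overline V$.

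b) Let $y,y',e\in R^4$ be the coefficient vectors of the affine functions $\ell_{1,s}$, $k$, $1$. For $B$ near $B_0$ we have $\langle B,e\rangle>0$, and $\langle B,y'\rangle$ has the sign of $k$ on $\overline U\cup\overline V$. Put
$$f_\theta=\langle B,y+\theta y'\rangle/\langle B,e\rangle.$$
For $B=B_0$ and a small fixed $\theta_0>0$, the following strict inequalities hold.

* For $|\theta|\le\theta_0$, the minimum of $f_\theta$ outside $U\cup V$ exceeds $f_\theta(P(s))$.
* The difference $\min_{\overline U}f_\theta-\min_{\overline V}f_\theta$ is negative at $\theta_0$ and positive at $-\theta_0$.

They persist for $B$ near $B_0$. Hence for some $\theta$ the two minima have a common value $\mu$, which is the global minimum of $f_\theta$. The vector $u=y+\theta y'-\mu e$ is non-zero, and $\langle B,u\rangle\ge0$ on $\Gamma$. The zero set $Z$ of this function lies in $U\cup V$ and meets both arcs.

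c) Take $t\in Z\cap U$ and $t'\in Z\cap V$. Let $p$ be a positive combination of $B(t)$ and $B(t')$ with $\langle p,y'\rangle=0$. Then $p\ne0$, because $\langle p,e\rangle>0$.

Suppose that $x$ solves the problem with objective $p$. By Theorem 1.1, $p$ is a positive combination of active constraint vectors. Their indices lie in $Z$, since $\langle p,u\rangle=0$. They include points $P(r_1)\in U$ and $Q(r_2)\in V$, since $\langle p,y'\rangle=0$.

At these two points the non-negative functions $\langle B,x\rangle-b$ and $\langle B,u\rangle$ vanish together with their derivatives. So the independent vectors $(x,-1)$ and $(u,0)$ belong to the kernel of $A$. This contradicts $\operatorname{rank}A=4$. ∎

## References

1. G. Christov, M. Todorov. Semi-infinite optimization. Existence and uniqueness of the solution. *Math. Balkanica (N.S.)* **2** (2–3), 1988.
2. M. Todorov. Generic existence and uniqueness of the linear semi-infinite optimization problems. *Numer. Funct. Anal. Optim.* **8**, 1985–86, 541–556.
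3. M. A. Goberna, M. A. López, M. I. Todorov. A generic result in linear semi-infinite optimization. *Appl. Math. Optim.* **48**, 2003.
4. M. A. Goberna, M. I. Todorov. Primal-dual stability in continuous linear optimization. *Math. Program.* **116**, 2009, 129–146.
5. A. Barragán, L. Hernández, M. Todorov. Solvability and primal-dual partitions of the space of continuous linear semi-infinite optimization problems. *Computación y Sistemas* **22** (2), 2018.
6. R. T. Rockafellar. Convex analysis. Princeton, 1970.
7. S. M. Moffat, W. M. Moursi, X. Wang. Nearly convex sets: fine properties and domains or ranges of subdifferentials of convex functions. arXiv:1507.07145.
8. J. B. Kruskal. Two convex counterexamples: a discontinuous envelope function and a nondifferentiable nearest-point mapping. *Proc. Amer. Math. Soc.* **23**, 1969, 697–703.
9. A. S. Holevo, M. E. Shirokov. On supporting affine functionals for Entanglement of Formation. arXiv:2608.27363.
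10. K. Glashoff, S.-Å. Gustafson. Linear optimization and approximation. Springer, 1983.
11. S. Saks. Theory of the integral. Warsaw, 1937.
12. A. Lelek. On plane dendroids and their end points in the classical sense. *Fund. Math.* **49**, 1961, 301–319.
13. M. A. Goberna, M. A. López. Linear semi-infinite optimization. Chichester, 1998.
14. A. J. Hoffman. On approximate solutions of systems of linear inequalities. *J. Res. Nat. Bur. Standards* **49**, 1952, 263–265.
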